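# Adaptive Exploration for Imitation Learning: The Optimal Trade-off between Demonstrations and Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning in an episodic tabular MDP with unknown transitions, where the learner receives $N$ demonstrations from a deterministic expert and may run $K$ reward-free episodes of its own. We use an $(\epsilon,\delta)$-PAC criterion, under which the returned policy must compete with the expert on every reward in a given set. For $S$ states, $A$ actions, horizon $H$ and $N\ge SH$, we prove that the minimax imitation gap over all rewards is, up to logarithmic factors,
$$\frac{SH^2}{N}\min\Big\{1,\ \frac1{\sqrt H}+\sqrt{\frac{NA}{K}}\Big\}.$$
Learning from the optimal number $\tilde\Theta(SH^{3/2}/\epsilon)$ of demonstrations therefore takes $\tilde\Theta(SAH^{5/2}/\epsilon)$ episodes. The best previous bound was $\tilde O(S^2AH^3/\epsilon^2)$. We also obtain minimax rates for finite reward sets, including a single known reward, and show that non-adaptive exploration needs exponentially more episodes. Our algorithm builds on the multi-reward multi-policy evaluation scheme of Russo & Pacchiano (2025), and only solves linear programs.

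## 1 Introduction

This paper asks how much interaction with an unknown Markov Decision Process (MDP) is needed to imitate an expert. In Imitation Learning (IL) the reward is not observed, and the learner seeks a policy as good as the one that generated a set of demonstrations.

Many IL methods draw on two sources of data. Apprenticeship learning and adversarial IL (Abbeel & Ng, 2004; Ho & Ermon, 2016) use demonstrations to learn where the expert goes, and their own episodes to learn how to get there. Both are costly on a physical system, so one would like to know at what rate they can be exchanged.

For a deterministic expert, prior work has studied the two extremes. Without interaction, Behavior Cloning (BC) has imitation gap $SH^2/N$, which is optimal. With known transitions the gap drops to $SH^{3/2}/N$ (Rajaraman et al., 2020; 2021). Xu et al. (2023) reached the second rate with unknown transitions, using $\tilde O(S^2AH^3/\epsilon^2)$ episodes for accuracy $\epsilon$. More recently, Li et al. (2025) asked for a tight characterization of the benefit of interaction. Their lower bound decays as $e^{-N}$, so it is informative only for very few demonstrations. To our knowledge, the rate between the two extremes has remained open.

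We determine this rate. For a reward set $\mathcal R$, let $b=\min\{S,\lceil\log_2|\mathcal R|\rceil\}$. For $N\ge SH$ we prove minimax upper and lower bounds that match, up to logarithms, at
$$\Psi_b(N,K):=\frac{SH^2}{N}\min\Big\{1,\ \sqrt{\frac{b}{SH}}+\sqrt{\frac{NA}{K}}\Big\},\tag{1}$$
where the minimum equals $1$ if $K=0$. Thus interaction starts to help at $K\approx NA$, and for the set of all rewards it saturates at $K\approx NAH$. The term in $K$ does not depend on $\mathcal R$: it is the same for all rewards together as for the hardest single one.

Our approach comes from multi-reward multi-policy evaluation. Russo & Pacchiano (2025) express the difficulty of that problem through the *value deviation* of the worst policy–reward pair. The deviation is linear in the reward, so a whole set of rewards can be handled at once. A convex surrogate of the worst case, optimized under the estimated flow constraints, then drives both sampling and stopping. We treat IL as such an evaluation problem, whose target policies are the plausible completions of the demonstrations. These policies put mass $\tilde O(1/N)$ on each undemonstrated state, which makes it cheap to evaluate all of them.

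Finally, we show that adaptivity is necessary. Behavior policies fixed in advance need $NA^{\Omega(\sqrt H)}$ episodes to reach the gap that adaptive exploration reaches, up to logarithms, with $NAH$.

## 2 Related Work

The compounding error of BC was analyzed by Ross & Bagnell (2010), and more recently by Foster et al. (2024). Rajaraman et al. (2020) proposed `Mimic-MD` for known transitions. It splits the demonstrations and estimates only what happens after the first undemonstrated state, and we reuse this estimator (see also Swamy et al., 2022). Rajaraman et al. (2021) proved a lower bound $H^{3/2}/N$, whose construction we extend.

For unknown transitions, Shani et al. (2022) gave a no-regret method. Xu et al. (2023) improved on it with `MB-TAIL`, which first performs reward-free exploration (Jin et al., 2020; Ménard et al., 2021). That step is already minimax optimal (Ridel & Cohen, 2026), so further progress has to avoid it. Moulin et al. (2025) prove an $\epsilon^{-2}$ interaction lower bound when expert actions are not observed. Zhou et al. (2026) obtain fast rates for a regularized objective, which differs from the imitation gap. Another line of work lets the learner query the expert (Ross et al., 2011; Viano et al., 2026), which we do not allow.

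With one known reward, Tiapkin et al. (2024) need $\tilde O(S^3A^2H^6/(N\epsilon^2))$ episodes, and they also cover stochastic experts. In this special case the gain from demonstrations is closely related to value-dependent regret bounds (Zhang et al., 2024). Li et al. (2024) and Chen & Zhang (2026) treat several rewards without demonstrations.

Our algorithm follows the Navigate-and-Stop template (Al Marjani et al., 2021; Russo & Vannella, 2024) in the evaluation form of Russo & Pacchiano (2025). Their sample complexity is asymptotic in $\delta$ and concerns given target policies, so we need a different, finite-sample analysis. Exploration with $1/n$ bonuses appears in Ménard et al. (2021), and our excursions are options in the sense of Sutton et al. (1999).

## 3 Problem Setting

We first fix the model, and then the learning protocol.

### 3.1 Markov Decision Processes (MDPs)

**Episodic MDPs.** The MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, and horizon $H$. Transitions may depend on the step. We attach the step to the state and write $x=(s,h)\in\mathcal X:=\mathcal S\times[H]$, with $h(x)=h$ and $D:=|\mathcal X|=SH$. A policy $\pi:\mathcal X\to\Delta(\mathcal A)$ plays $(x,a)$ with probability $d^\pi(x,a)$. Its value under a reward $r:\mathcal X\times\mathcal A\to[0,1]$ is $V_r^\pi=\sum_{x,a}d^\pi(x,a)r(x,a)$.

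**Additional notation.** For a vector $v$ and a set $Y$, we write $v(Y)=\sum_{y\in Y}v(y)$. The positive and negative parts of $v$ are $v_+$ and $v_-$. For a vector on state-action pairs, $v(x)=\sum_av(x,a)$.

**Assumptions.** The expert $\pi_E:\mathcal X\to\mathcal A$ is deterministic and need not be optimal. We abbreviate the superscript $\pi_E$ to $E$. The expert, the transitions and the initial distribution are unknown, and together they form an *instance*.

**Set of rewards.** The learner knows a nonempty set $\mathcal R$ of rewards, and $b(\mathcal R):=\min\{S,\lceil\log_2|\mathcal R|\rceil\}$. A single known reward has $b=0$. The *reward-free* case $\mathcal R=[0,1]^{\mathcal X\times\mathcal A}$ has $b=S$.

### 3.2 Online Multi-Reward Imitation Learning

An algorithm first receives $N$ independent state-action trajectories of $\pi_E$. It has three parts:

- a *sampling rule*, which selects actions using everything observed so far;
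- a *stopping rule*, which ends the interaction after at most $K$ episodes;
- a *decision rule*, which returns a policy $\hat\pi$.

Its imitation gap is $\Delta_{\mathcal R}(\hat\pi):=\sup_{r\in\mathcal R}(V_r^E-V_r^{\hat\pi})$. In the reward-free case this equals $\frac12\|d^E-d^{\hat\pi}\|_1$.

**Definition 3.1.** An algorithm is $(\epsilon,\delta)$-PAC for $\mathcal R$ if $\mathbb P[\Delta_{\mathcal R}(\hat\pi)>\epsilon]\le\delta$ on every instance.

## 4 Adaptive Exploration through Minimal Interaction

We begin with the lower bound, which shows where the learner must explore. We then turn this information into a quantity that can be optimized.

### 4.1 Alternative Models and Lower Bound

Consider a state that every policy reaches with probability about $1/N$. With constant probability, no demonstration visits it. Models that differ by $\eta$ in one transition row at that state can then be told apart only by interaction. A typical action there is tried $K/(NA)$ times, so these models remain confusing for $\eta\approx\sqrt{NA/K}$. An MDP can hold about $SH$ such states, and each costs $\eta H/N$. This leads to the first part of the next theorem, proved in Appendix B.1.

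> **Theorem 4.1.** There is a universal $c_0>0$ such that the following holds for $S,H\ge4$, $A\ge2$, $N\ge SH$, $K\ge0$ and $\delta\le1/100$.
>
> **(1; interactions)** There is a single reward for which every $(\epsilon,\delta)$-PAC algorithm has
> $$\epsilon\ge2c_0\frac{SH^2}{N}\min\{1,\sqrt{NA/K}\},$$
> even if the expert is known to be optimal.
>
> **(2; demonstrations)** For each integer $1\le b\le S$, there is a set of at most $2^b$ rewards for which every $(\epsilon,\delta)$-PAC algorithm has $\epsilon\ge2c_0H\sqrt{bSH}/N$, even if the transitions are known.
>
> Hence, for each $0\le b\le S$, some $\mathcal R$ with $b(\mathcal R)\le b$ forces $\epsilon\ge c_0\Psi_b(N,K)$. The reward-free case forces $\epsilon\ge c_0\Psi_S(N,K)$.

**Optimality of fixed behavior policies.** One might hope to explore by running BC, with random actions at undemonstrated states. Call an algorithm *non-adaptive* if it chooses its $K$ behavior policies from the demonstrations and its internal randomness alone. Such algorithms gain very little over BC (see Appendix B.2).

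> **Proposition 4.2.** Under the conditions of Theorem 4.1, let $1\le\ell\le H/5$ be an integer with $K\le NA^{\ell-1}$. There is a single reward for which every non-adaptive $(\epsilon,\delta)$-PAC algorithm has $\epsilon\ge c_0SH^2/(N\ell)$.

### 4.2 Excursions and Value Deviation

Let $N\ge2$, and take two disjoint sets $\mathcal D_1,\mathcal D_2$ of $N_0=\lfloor N/2\rfloor$ demonstrations each. We use the parameters
$$T=\lfloor K/2\rfloor,\quad\iota=\log\frac{20SAH(K+1)}{\delta},\quad\alpha=\frac{\iota}{N_0},\quad L=\sqrt{\frac{\alpha T}{A}},\quad\lambda=\frac{64\,\alpha D\iota}{L}.\tag{2}$$
We explore only if $T\ge N_0A$, in which case $L\ge1$.

Let $\mathcal C$ be the set of *cloned* states, those visited in $\mathcal D_1$. The other states are *unlabeled*. They form the set $\mathcal U$, and we put $\mathcal Z=\mathcal U\times\mathcal A$. A policy is *consistent* if it agrees with $\pi_E$ on $\mathcal C$. A state with $d^E(x)>\alpha$ is missed by $\mathcal D_1$ with probability at most $e^{-\iota}$. Thus, with probability at least $1-\delta/5$,
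$$d^E(x)\le\alpha\qquad\text{for all }x\in\mathcal U.\tag{3}$$

**Excursions.** After playing $z=(x,a)\in\mathcal Z$, a consistent policy follows the expert until the next unlabeled state or the end of the episode. The *excursion vector* $\xi\in\{0,1\}^{\mathcal X}$ indicates the states visited after $x$, up to and including that last state. Its law does not depend on the policy, and we set $Q_z=\mathbb E[\xi]$. Let $\nu(x)$ be the probability that $x$ is the first unlabeled state of an episode, with $\nu=0$ on $\mathcal C$.

We call $\mathcal M=(\nu,Q)$ the true *excursion model*. In a general excursion model, $\nu\ge0$ is supported on $\mathcal U$, and each $Q_z$ is zero or a convex combination of excursion vectors from $z$. The empirical model $\hat{\mathcal M}=(\hat\nu,\hat Q)$ takes $\hat\nu$ from $T$ preliminary episodes. Its row $\hat Q_z$ is the average of the $n(z)$ excursions from $z$ observed afterwards, or zero if $n(z)=0$.

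**Value deviation.** Define the box $\mathcal F=[0,1]^{\mathcal U}\times[0,1/H]^{\mathcal C}$ and the deviation
$$\rho_f(z,\xi):=\langle f,\xi-Q_z\rangle,\qquad f\in\mathcal F.$$
Suppose that $Hf$ is a reward on $\mathcal C$ and the value-to-go of a consistent policy on $\mathcal U$. Then $H\langle f,\xi\rangle$ is the reward along the excursion plus the value at its end. If no state is cloned, $H\rho_f$ is the one-step value deviation of Russo & Pacchiano (2025).

The box thus covers every consistent policy and every reward. As in their reward-free formula, linearity gives the worst case in closed form:
$$\|v\|:=\max_{f\in\mathcal F}|\langle f,v\rangle|=\max\Big\{v_+(\mathcal U)+\frac{v_+(\mathcal C)}H,\ v_-(\mathcal U)+\frac{v_-(\mathcal C)}H\Big\}.$$

### 4.3 Relaxed Evaluation Error

We represent policies by flows $\omega\in\mathbb R_+^{\mathcal Z}$. To limit the influence of poorly sampled pairs, we discard a fraction $k_n(z):=L/(L+n(z))$ of the flow leaving $z$. For an excursion model $\mathcal M'=(\nu',Q')$, the inflow and the feasible flows are
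$$F_{\mathcal M'}\omega:=\nu'+\sum_{z}\omega(z)(1-k_n(z))Q'_z,$$
$$\Omega_n(\mathcal M'):=\big\{\omega\ge0:\ \omega(x)\le\min\{\alpha,F_{\mathcal M'}\omega(x)\}\ \ \forall x\in\mathcal U\big\}.$$
The cap $\alpha$ encodes (3). A flow induces the consistent policy $\pi_\omega(a|x)=\omega(x,a)/\omega(x)$ on $\mathcal U$, taken uniform when $\omega(x)=0$. Its value and its *discarded mass* are
$$J_r(\omega;\mathcal M'):=\sum_z\omega(z)r(z)+\sum_{y\in\mathcal C}F_{\mathcal M'}\omega(y)\,r(y,\pi_E(y)),\qquad\kappa_n(\omega):=\sum_z\omega(z)k_n(z).$$
We suppress the dependence of $F$ and $J$ on $n$. The linear function $\kappa_n$ controls the evaluation error for all rewards at once (see Appendix B.3).

> **Theorem 4.3.** Let $T\ge N_0A$, and condition on a set $\mathcal D_1$ satisfying (3). After the preliminary episodes, run at most $T$ episodes with adaptively chosen consistent policies. With probability at least $1-2\delta/5$, before and after each of them,
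> $$\|F_{\hat{\mathcal M}}\omega-F_{\mathcal M}\omega\|\le\tfrac12\max\{\lambda,\kappa_n(\omega)\}$$
> for every $\omega\ge0$ such that $\omega(x)\le\alpha$ on $\mathcal U$.

The union bound over $\mathcal F$ is paid once for the whole model, instead of once per row. The cap prevents a flow from concentrating on the few rows where the error is large.

The next lemma, proved in Appendix B.4, moves a flow from one model to another.

> **Lemma 4.4.** Let $\mathcal M_1,\mathcal M_2$ be excursion models, $\omega\in\Omega_n(\mathcal M_1)$ and $e=F_{\mathcal M_1}\omega-F_{\mathcal M_2}\omega$. There is $\omega'\in\Omega_n(\mathcal M_2)$, with $\omega'(x,a)=\omega'(x)\pi_\omega(a|x)$, such that for every reward $r$
> $$\kappa_n(\omega')\ge\kappa_n(\omega)-\|e\|,\qquad J_r(\omega';\mathcal M_2)\ge J_r(\omega;\mathcal M_1)-H\|e\|.$$

**Scaling.** We ignore logarithms here. By the last two results, $\kappa_n$ can be trusted down to the level $\lambda\approx\alpha D/L$. A counting argument shows that $T$ episodes can lower it to $DAL/T$. The choice of $L$ in (2) balances these levels, and gives $H\lambda\approx SH^2\sqrt{A/(NK)}$.

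## 5 Mimic-NaS for Imitation Learning

We now describe `Mimic-NaS` (Mimic, Navigate and Stop).

**Sampling rule.** Before each episode, the algorithm finds the empirically feasible flow with the largest discarded mass, and plays the policy it induces. By Theorem 4.3, this is the flow with the weakest evaluation guarantee.

**Stopping rule.** Exploration ends once every empirically feasible flow has $\kappa_n\le\lambda$.

**Decision rule.** Let $\hat J_r$ be the average, over $\mathcal D_2$, of the reward collected from the first unlabeled state onwards. The algorithm selects the flow whose worst shortfall from $\hat J_r$ is smallest.

**Algorithm 1** (`Mimic-NaS`)

1. Build $\mathcal C$ and $\mathcal U$ from $\mathcal D_1$. If $T<N_0A$, return any consistent policy.
2. Run a consistent policy for $T$ episodes and compute $\hat\nu$. Set $n=0$ and $t=0$.
3. While $t<T$ and $\max_{\omega\in\Omega_n(\hat{\mathcal M})}\kappa_n(\omega)>\lambda$: take a maximizer $\omega$, run $\pi_\omega$ for one episode, update $n$ and $\hat Q$, and increase $t$ by one.
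4. Return $\hat\pi=\pi_{\hat\omega}$, where $\hat\omega$ minimizes $\sup_{r\in\mathcal R}\{\hat J_r-J_r(\omega;\hat{\mathcal M})\}$ over $\Omega_n(\hat{\mathcal M})$.

Step 3 is a linear program in at most $SAH$ variables, and it does not use $\mathcal R$. Step 4 minimizes a continuous convex function over a nonempty polytope. It is a linear program when $\mathcal R$ is finite. It is also one in the reward-free case, where the supremum is a sum of positive parts. The following guarantee is proved in Appendix C.

> **Theorem 5.1.** For every instance, reward set $\mathcal R$, $N\ge2$, $K\ge0$ and $\delta\in(0,1)$, `Mimic-NaS` uses at most $K$ episodes. With probability at least $1-\delta$,
> $$\Delta_{\mathcal R}(\hat\pi)\le672\,\iota^{3/2}\,\Psi_{b(\mathcal R)}(N,K).$$

## 6 Sample Complexity Results

Together, Theorems 4.1 and 5.1 identify the feasible budgets.

> **Corollary 6.1.** Let $S,H\ge4$, $A\ge2$, $\delta\le1/100$ and $\epsilon<c_0\sqrt H$. Up to constant and logarithmic factors, a reward-free $(\epsilon,\delta)$-PAC algorithm exists if and only if
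> $$N\gtrsim\frac{SH^2}{\epsilon},\qquad\text{or}\qquad N\gtrsim\frac{SH^{3/2}}{\epsilon}\ \text{ and }\ NK\gtrsim\frac{S^2AH^4}{\epsilon^2}.$$

*Proof.* Sufficiency follows from Theorem 5.1, leaving surplus episodes unused so that $\iota$ stays logarithmic. For necessity, suppose first that $N<SH$. The algorithm can be given $SH$ demonstrations and ignore the extra ones, so $\epsilon\ge c_0\Psi_S(SH,K)\ge c_0\sqrt H$, a contradiction. Thus $N\ge SH$, and $\epsilon\ge c_0\Psi_S(N,K)$ gives one of the two alternatives. ∎

The table compares guarantees for a deterministic expert, omitting logarithms. Our episode counts are tight whenever $SH\le N<c_0SH^2/\epsilon$.

| Method | Rewards | Demonstrations | Episodes |
|---|---|---|---|
| BC (Rajaraman et al., 2020) | all | $SH^2/\epsilon$ | $0$ |
| `MB-TAIL` (Xu et al., 2023) | all | $SH^{3/2}/\epsilon$ | $S^2AH^3/\epsilon^2$ |
| `Mimic-NaS` | all | $SH^{3/2}/\epsilon$ | $SAH^{5/2}/\epsilon$ |
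| Tiapkin et al. (2024) | one, known | $N$ | $S^3A^2H^6/(N\epsilon^2)$ |
| `Mimic-NaS` | one, known | $N$ | $S^2AH^4/(N\epsilon^2)$ |

**Discussion.** The gains are factors of $S\sqrt H/\epsilon$ and $SAH^2$, respectively. For $K\le NAH$, the interaction term in (1) dominates for every $b$. In that range the rate is tight even if the learner only has to compete on one fixed reward.

## 7 Conclusions

We determined the minimax trade-off between demonstrations and interactions in tabular IL with a deterministic expert, up to logarithmic factors. The matching algorithm evaluates all plausible completions of the demonstrations on all rewards, and its adaptivity is necessary. Our bounds match for $N\ge SH$, the range in which the BC guarantee is non-trivial. We do not claim tightness for smaller $N$, and we do not treat stochastic experts.

## References

- Abbeel, P. and Ng, A. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
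- Al Marjani, A., Garivier, A., and Proutiere, A. Navigating to the best policy in Markov decision processes. NeurIPS, 2021.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Chen, Z. and Zhang, Z. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Foster, D., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- Ho, J. and Ermon, S. Generative adversarial imitation learning. NeurIPS, 2016.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. ICML, 2020.
- Li, G., Yan, Y., Chen, Y., and Fan, J. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
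- Li, S., Zhou, D., and Zhang, W. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
- Ménard, P. et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
- Moulin, A., Neu, G., and Viano, L. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900, 2025.
- Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K., and Jiao, J. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- Ridel, O. and Cohen, A. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. AISTATS, 2010.
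- Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- Russo, A. and Pacchiano, A. Adaptive exploration for multi-reward multi-policy evaluation. ICML, 2025.
- Russo, A. and Vannella, F. Multi-reward best policy identification. NeurIPS, 2024.
- Shani, L., Zahavy, T., and Mannor, S. Online apprenticeship learning. AAAI, 2022.
- Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs. Artificial Intelligence, 1999.
- Swamy, G. et al. Minimax optimal online imitation learning via replay estimation. NeurIPS, 2022.
- Tiapkin, D. et al. Demonstration-regularized RL. ICLR, 2024.
- Viano, L. et al. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- Xiao, C., Lee, I., Dai, B., Schuurmans, D., and Szepesvári, C. The curse of passive data collection in batch reinforcement learning. AISTATS, 2022.
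- Xu, T., Li, Z., Yu, Y., and Luo, Z.-Q. Provably efficient adversarial imitation learning with unknown transitions. UAI, 2023.
- Zhang, Z., Chen, Y., Lee, J., and Du, S. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- Zhou, H., Li, S., Braverman, A., and Zhang, W. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

# Appendix

## A Additional Notation and Standard Facts

Let $\bar h(x)=H-h(x)+1$ be the number of steps remaining at $x$. In every excursion model, the row of $z=(x,a)$ is supported on steps after $h(x)$ and satisfies
$$Q_z(\mathcal U)\le1,\qquad1+Q_z(\mathcal C)+\sum_{y\in\mathcal U}Q_z(y)\bar h(y)\le\bar h(x).\tag{4}$$
For a single excursion vector, the second relation is an equality obtained by counting steps. Both relations are preserved by averaging and by scaling $Q_z$ down.

We also use three standard facts.

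**(F1)** If $W\in[0,1]$ and $\mathbb E W\ge p$, then $\mathbb P[W\ge p/2]\ge p/2$.

**(F2)** Let $j\ge1$. Consider at most $2^j$ averages, each of $m$ i.i.d. variables in $[0,1]$ with mean at most $p$. With probability at least $1-4e^{-\iota}$, all of them are within $\sqrt{2pj\iota/m}+j\iota/m$ of their means. This follows from Bernstein's inequality and $2(2e^{-\iota})^j\le4e^{-\iota}$.

**(F3)** If $\mathbb Ee^{tZ}\le e^{t^2/2}$ for all $t$, then $\mathbb Ee^{Z^2/4}\le\sqrt2$. Indeed, for an independent standard normal $g$, we have $\mathbb Ee^{Z^2/4}=\mathbb Ee^{gZ/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2$.

## B Theoretical Results

### B.1 Proof of Theorem 4.1

The construction uses a waiting state, as in Rajaraman et al. (2021) and Domingues et al. (2021). In each part we draw the instance from a prior and show that the gap is large with probability greater than $1/100$. The same then holds on some fixed instance.

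**Common construction.** Let $m=\lfloor(S-1)/3\rfloor\ge S/6$, $B=\lfloor H/2\rfloor-1\ge H/5$ and $q=1/(2N)$. The set $\mathcal S$ contains a waiting state $w$, *lanes* $1,\dots,m$, and absorbing states $g_j^+,g_j^-$ for $j\le m$. Any other states are unreachable.

Episodes start in $w$. At each step $h\le B$, every action moves from $w$ to each lane with probability $q$, and otherwise stays in $w$. After step $B$, the state $w$ is absorbing. The *rare states* are $\mathcal Y=[m]\times\{2,\dots,B+1\}$, and each of them leads directly to absorbing states. Since $mqB\le1/12$, every policy reaches $x\in\mathcal Y$ with the same probability
$$q_x=q(1-mq)^{h(x)-2}\in[3q/4,q].$$
In particular, the demonstrations miss $x$ with probability at least $1-Nq=1/2$.

The expert plays action $1$ outside $\mathcal Y$. Rewards are paid only during the last $H'=H-B-1\ge H/2$ steps.

**Part 1: interactions.** Let $\eta=\frac14\min\{1,\sqrt{NA/K}\}$, and draw $\theta_x\in\mathcal A$ uniformly and independently for $x\in\mathcal Y$. Action $a$ at $x$ leads to $g_1^+$ with probability $\frac12+\eta\mathbf 1\{a=\theta_x\}$, and otherwise to $g_1^-$. The reward is $1$ in $g_1^+$ and $0$ elsewhere. The expert plays $\theta_x$, which is optimal. Then
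$$\Delta_{\mathcal R}(\hat\pi)=\eta H'\sum_{x\in\mathcal Y}q_x\big(1-\hat\pi(\theta_x|x)\big)\ge\tfrac34\eta H'qmB\,W,$$
where $W$ is the average of $1-\hat\pi(\theta_x|x)$ over $\mathcal Y$.

We now follow the averaging argument of Auer et al. (2002). Fix $x$ and all other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the run when $\theta_x=a$, conditioned on the demonstrations missing $x$. Define $\mathbb P_0$ in the same way for the model with no bias at $x$.

The demonstrations have the same distribution under all these laws. Hence, if $n(x,a)$ counts the learner's plays of $(x,a)$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\eta^2)\,\mathbb E_0[n(x,a)]\le4\eta^2\,\mathbb E_0[n(x,a)].$$
Moreover, $\sum_a\mathbb E_0[n(x,a)]\le Kq$. Pinsker's and Jensen's inequalities yield
$$\frac1A\sum_a\mathbb E_a[\hat\pi(a|x)]\le\frac1A+\sqrt{\frac{2\eta^2Kq}{A}}\le\frac34.$$
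Removing the conditioning gives $\mathbb E[1-\hat\pi(\theta_x|x)]\ge1/8$. By (F1), $W\ge1/16$ with probability at least $1/16$. On that event the gap is at least a universal constant times $\eta SH^2/N$.

**Part 2: demonstrations.** Let $b'=\min\{b,m\}\ge b/6$. Split the lanes into $b'$ groups of at least $m/(2b')$ lanes each, and let $\mathcal Y_j$ be the rare states of group $j$. At $x\in\mathcal Y_j$, action $1$ leads to $g_j^+$ and every other action leads to $g_j^-$. Draw independent uniform signs $\theta_x$. The expert plays action $1$ if $\theta_x=1$, and action $2$ otherwise. For $\sigma\in\{+,-\}^{b'}$, the reward $r_\sigma$ is $1$ in the states $g_j^{\sigma_j}$ and $0$ elsewhere.

Let $Y_j^\pi$ be the probability of ending in $g_j^+$ minus that of ending in $g_j^-$. The sum of these two probabilities does not depend on $\pi$. Therefore
$$\Delta_{\mathcal R}(\hat\pi)=\frac{H'}2\sum_{j\le b'}|Y_j^E-Y_j^{\hat\pi}|,\qquad Y_j^E=\sum_{x\in\mathcal Y_j}q_x\theta_x.$$

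By (F1), with probability at least $1/4$ the demonstrations miss at least a quarter of $\mathcal Y_j$. Condition on such demonstrations, and let $X_j$ be the part of $Y_j^E$ coming from the missed states. The transitions do not depend on $\theta$, so the signs in $X_j$ remain independent, uniform, and independent of $\hat\pi$.

We have $\mathbb EX_j^2\ge(3q/8)^2|\mathcal Y_j|$ and $\mathbb EX_j^4\le3(\mathbb EX_j^2)^2$. Put $t_j=\frac{3q}{16}\sqrt{|\mathcal Y_j|}$. The Paley–Zygmund inequality gives $\mathbb P[|X_j|\ge t_j]\ge3/16$. By symmetry, $\mathbb P[|X_j-y|\ge t_j]\ge3/32$ for every real $y$.

Thus $|Y_j^E-Y_j^{\hat\pi}|\ge t_j$ with unconditional probability at least $3/128$. By (F1), with probability at least $3/256>1/100$, this holds for at least a fraction $3/256$ of the groups. The gap is then at least a universal constant times $Hb'q\sqrt{mB/b'}$, which is of order $H\sqrt{bSH}/N$.

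**Last step.** The quantity $c_0\Psi_b$ is at most the larger of the two bounds. The reward-free claim follows because $\Delta_{\mathcal R}$ increases with $\mathcal R$. ∎

### B.2 Proof of Proposition 4.2

We use combination locks, a standard obstacle to passive data collection (see Xiao et al., 2022). Cut each lane into $\lfloor B/\ell\rfloor\ge B/(2\ell)$ *locks*, each made of $\ell$ consecutive rare states. The waiting state now feeds only the first state of each lock, so a lock is entered with probability in $[3q/4,q]$.

Each lock has an independent uniform code in $\mathcal A^\ell$. The correct action advances along the lock, and leads to $g_1^+$ from its last state. Any other action leads to $g_1^-$. The expert plays the codes, and the reward is that of Part 1.

Fix a lock. With probability at least $1/2$, no demonstration enters it. Given this event, its code is uniform and independent of the behavior policies. The probability that some episode reaches its last state is then at most $KqA^{-(\ell-1)}\le1/2$.

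So the last state is never observed with probability at least $1/4$. In that case the last symbol of the code is still uniform given the data. The expected probability that $\hat\pi$ errs at the last state is therefore at least $1/8$.

Apply (F1) to the average of this error probability over the locks. With probability at least $1/16$, the gap is at least $\frac1{16}\cdot\frac{3q}4\cdot H'\cdot\frac{mB}{2\ell}$. This proves the claim, after decreasing $c_0$ if needed. ∎

### B.3 Proof of Theorem 4.3

**Part 1: the first unlabeled state.** By (3), $\nu(\mathcal U)\le d^E(\mathcal U)\le\alpha D$. Apply (F2), with $j=D$, to the subsets of $\mathcal U$, and use $1/T\le\alpha/L^2$. With probability at least $1-\delta/5$,
$$\|\hat\nu-\nu\|\le\sqrt{\frac{2\alpha D^2\iota}{T}}+\frac{D\iota}{T}\le\frac{3\alpha D\iota}{L}\le\frac\lambda4.$$

**Part 2: a shared bound on the deviations.** For each $z$, draw excursions $\xi_{z,1},\dots,\xi_{z,T}$ in advance, all independently. Reveal $\xi_{z,i}$ at the $i$-th play of $z$. By the Markov property this does not change the law of the run. Each pair is played at most once per episode, so $T$ draws suffice.

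For a vertex $f$ of $\mathcal F$ and $x\in\mathcal U$, define
$$W_x(f)=\max_{a\in\mathcal A}\ \max_{1\le j\le T}\ \frac1j\Big(\sum_{i\le j}\rho_f\big((x,a),\xi_{(x,a),i}\big)\Big)^2.$$
Since $\langle f,\xi\rangle\in[0,2]$, Hoeffding's lemma and (F3) give $\mathbb Ee^{W_x(f)/4}\le\sqrt2AT$. The variables $W_x(f)$ are independent across $x$. Markov's inequality and a union bound over the $2^D$ vertices show that
$$\sum_{x\in\mathcal U}W_x(f)\le4D\iota\quad\text{for every vertex }f,\tag{5}$$
except with probability $(2\sqrt2ATe^{-\iota})^D\le\delta/5$.

**Part 3: capped flows.** For $z=(x,a)$ and any count $n(z)\le T$,
$$(1-k_n(z))\,|\langle f,\hat Q_z-Q_z\rangle|=\frac{\big|\sum_{i\le n(z)}\rho_f(z,\xi_{z,i})\big|}{L+n(z)}\le\sqrt{\frac{W_x(f)k_n(z)}{L}}.$$
Multiply by $\omega(z)$ and sum over $z$. By Cauchy–Schwarz, the cap and (5), the result is at most
$$\sqrt{\frac{\kappa_n(\omega)}L}\sqrt{\sum_x\omega(x)W_x(f)}\le\sqrt{\frac{4\alpha D\iota\,\kappa_n(\omega)}L}=\frac14\sqrt{\lambda\kappa_n(\omega)}.$$
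The maximum defining $\|\cdot\|$ is attained at a vertex. Adding Part 1, the total error is at most $\frac14\lambda+\frac14\sqrt{\lambda\kappa_n(\omega)}\le\frac12\max\{\lambda,\kappa_n(\omega)\}$. ∎

### B.4 Proof of Lemma 4.4

Write $F_i$ for $F_{\mathcal M_i}$, and $Q^{(2)}_z$ for the rows of $\mathcal M_2$. Define $\omega'$ in increasing order of $h(x)$ by
$$\omega'(x)=\min\{\omega(x),F_2\omega'(x)\},\qquad\omega'(x,a)=\omega'(x)\pi_\omega(a|x).$$
This is well defined, since $F_2\omega'(x)$ involves only earlier steps. By construction $\omega'\in\Omega_n(\mathcal M_2)$. Put
$$\zeta=\omega-\omega'\ge0,\qquad u=F_2\omega-F_2\omega'=\sum_z\zeta(z)(1-k_n(z))Q_z^{(2)}\ge0.$$
Then $F_1\omega-F_2\omega'=e+u$. Since $\omega(x)\le F_1\omega(x)$, for $x\in\mathcal U$ we have
$$\zeta(x)=\big(\omega(x)-F_2\omega'(x)\big)_+\le e_+(x)+u(x).\tag{6}$$

**Discarded mass.** Sum (6) over $\mathcal U$ and use the first relation in (4). This gives
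$$\zeta(\mathcal Z)\le e_+(\mathcal U)+\zeta(\mathcal Z)-\kappa_n(\zeta).$$
Hence $\kappa_n(\omega)-\kappa_n(\omega')=\kappa_n(\zeta)\le e_+(\mathcal U)\le\|e\|$.

**Value.** Apply the second relation in (4) to $(1-k_n(z))Q_z^{(2)}$, multiply by $\zeta(z)$ and sum. Together with (6), this gives
$$\zeta(\mathcal Z)+u(\mathcal C)+\sum_{y\in\mathcal U}u(y)\bar h(y)\le\sum_{x\in\mathcal U}\zeta(x)\bar h(x)\le He_+(\mathcal U)+\sum_{x\in\mathcal U}u(x)\bar h(x).$$
Thus $\zeta(\mathcal Z)+u(\mathcal C)\le He_+(\mathcal U)$. For every reward $r$, it follows that
$$J_r(\omega;\mathcal M_1)-J_r(\omega';\mathcal M_2)\le\zeta(\mathcal Z)+u(\mathcal C)+e_+(\mathcal C)\le H\|e\|.\qquad∎$$

## C Analysis of Mimic-NaS

### C.1 From Flows to Policies

For a consistent policy $\pi$, let $J_r^\pi$ be the expected reward collected from the first unlabeled state onwards. All consistent policies behave identically before that state, so
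$$V_r^E-V_r^\pi=J_r^E-J_r^\pi.\tag{7}$$
Given counts $n$, define $\omega^\pi$ step by step through $\omega^\pi(x,a)=\pi(a|x)F_{\mathcal M}\omega^\pi(x)$.

> **Lemma C.1.** For every consistent $\pi$ and every reward $r$:
>
> (a) $\omega^\pi\le d^\pi$ on $\mathcal Z$, and $\kappa_n(\omega^\pi)=\mathbb E^\pi\big[1-\prod_{z\in\mathcal Z\text{ played}}(1-k_n(z))\big]$.
>
> (b) $0\le J_r^\pi-J_r(\omega^\pi;\mathcal M)\le H\kappa_n(\omega^\pi)$.
>
> (c) If $\omega'\in\Omega_n(\mathcal M)$ and $\omega'(x,a)=\omega'(x)\pi(a|x)$, then $\omega'\le\omega^\pi$.

*Proof.* Run $\pi$, and mark each played pair $z\in\mathcal Z$ independently with probability $k_n(z)$. Let $p(z)$ be the probability that $z$ is played with no earlier mark.

Every state visited after the first unlabeled one belongs to the excursion of exactly one pair. The probability of visiting $y$ in the excursion of $z$, with no mark so far, is $p(z)(1-k_n(z))Q_z(y)$. Hence $p$ satisfies the recursion defining $\omega^\pi$, and $p=\omega^\pi$.

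It follows that $\omega^\pi\le d^\pi$, and that $\kappa_n(\omega^\pi)$ is the probability that a mark occurs. This is (a). Also, $J_r(\omega^\pi;\mathcal M)$ is the expected reward from the first unlabeled state up to and including the first marked pair, or up to the end if there is none. This gives (b).

Claim (c) follows by induction on the step, since $\omega'(x)\le F_{\mathcal M}\omega'(x)\le F_{\mathcal M}\omega^\pi(x)=\omega^\pi(x)$. ∎

### C.2 Proof of Theorem 5.1

The algorithm uses at most $2T\le K$ episodes. Write $b=b(\mathcal R)$, and condition on a set $\mathcal D_1$ satisfying (3). By (7), every consistent policy has
$$\Delta_{\mathcal R}(\pi)\le H\nu(\mathcal U)\le H\alpha D\le3\iota SH^2/N.\tag{8}$$
If $T<N_0A$, then $K<NA$ and $\Psi_b=SH^2/N$, so (8) proves the theorem. From now on let $T\ge N_0A$, and work on the event of Theorem 4.3.

**Part 1: exploration stops before the budget is exhausted.** Let $n_t$ and $\omega_t$ be the counts and the chosen flow at the start of the $t$-th episode of Step 3. Define
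$$G_t=1-\prod_{z\in\mathcal Z\text{ played in episode }t}(1-k_{n_t}(z))\in[0,1],$$
with $G_t=0$ if the episode is not run. Let $\bar G_t$ be its conditional mean given the past.

Convexity gives $\mathbb E[e^{-G_t}\mid\text{past}]\le1-\bar G_t/2\le e^{-\bar G_t/2}$. Thus $\exp\sum_{t\le T}(\bar G_t/2-G_t)$ has mean at most $1$. With probability at least $1-e^{-\iota}\ge1-\delta/5$,
$$\sum_{t\le T}\bar G_t\le2\sum_{t\le T}G_t+2\iota.$$
Each $G_t$ is at most the sum of $k_{n_t}(z)$ over the pairs played in that episode. Since $L\ge1$,
$$\sum_{t\le T}G_t\le DA\sum_{j=0}^{T-1}\frac{L}{L+j}\le DAL(1+\log T)\le DAL\iota.$$
Therefore $\sum_{t\le T}\bar G_t\le4DAL\iota$.

If episode $t$ is run, then $\kappa_{n_t}(\omega_t)>\lambda$. Use Lemma 4.4 to move $\omega_t$ to a flow $\omega'$ of the true model. Lemma C.1(a,c) and Theorem 4.3 give
$$\bar G_t\ge\kappa_{n_t}(\omega')\ge\kappa_{n_t}(\omega_t)/2>\lambda/2.$$
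If all $T$ episodes were run, we would get $\sum_t\bar G_t>T\lambda/2=32DAL\iota$, a contradiction. So the final counts $n$ and the final model $\hat{\mathcal M}$ satisfy
$$\kappa_n(\omega)\le\lambda\qquad\text{for all }\omega\in\Omega_n(\hat{\mathcal M}).\tag{9}$$

**Part 2: the expert has a good empirical flow.** By (3) and Lemma C.1(a), $\omega^E\in\Omega_n(\mathcal M)$. Use Lemma 4.4 to move it to $\omega^\circ\in\Omega_n(\hat{\mathcal M})$. Theorem 4.3 and (9) give
$$\kappa_n(\omega^E)\le\lambda+\tfrac12\max\{\lambda,\kappa_n(\omega^E)\}.$$
Thus $\kappa_n(\omega^E)\le2\lambda$, and the error $\|e\|$ of this transfer is at most $\lambda$. By Lemma C.1(b) and Lemma 4.4,
$$J_r(\omega^\circ;\hat{\mathcal M})\ge J_r^E-3H\lambda\qquad\text{for all }r.\tag{10}$$

**Part 3: the returned policy realizes its empirical value.** Move $\hat\omega$ to the true model. By (9) and Theorem 4.3, the error of this transfer is at most $\lambda/2$. The map $J_r(\cdot\,;\mathcal M)$ is nondecreasing, so Lemma 4.4 and Lemma C.1(b,c) give
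$$J_r^{\hat\pi}\ge J_r(\hat\omega;\hat{\mathcal M})-H\lambda/2\qquad\text{for all }r.\tag{11}$$

**Part 4: the demonstration error.** Let $\varepsilon_r=\hat J_r-J_r^E$. We claim that, with probability at least $1-\delta/5$,
$$\sup_{r,r'\in\mathcal R}(\varepsilon_{r'}-\varepsilon_r)\le6H\alpha\sqrt{bD}.\tag{12}$$
For $b=0$ the left side is zero. Otherwise, note that a trajectory of $\mathcal D_2$ contributes to $\hat J_r$ only if it meets $\mathcal U$, which has probability at most $\alpha D$.

If $1\le b<S$, apply (F2) with $j=b$ to the averages $\hat J_r/H$.

If $b=S$, split $\varepsilon_r$ into its $H$ steps. The expert is deterministic, so the error at one step is linear in $S$ reward coordinates, and its absolute value is largest at one of $2^S$ vertices. Apply (F2) with $j=S$ at each step. The total failure probability is at most $4He^{-\iota}\le\delta/5$.

In both cases $\sup_{r\in\mathcal R}|\varepsilon_r|\le H\alpha(\sqrt{2bD}+b)\le3H\alpha\sqrt{bD}$, which proves (12).

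**Last step.** Fix $r\in\mathcal R$. Using (7) and (11), then the optimality of $\hat\omega$, and finally (10) and (12),
$$
\begin{aligned}
V_r^E-V_r^{\hat\pi}&\le-\varepsilon_r+\hat J_r-J_r(\hat\omega;\hat{\mathcal M})+\tfrac12H\lambda\\
&\le-\varepsilon_r+\sup_{r'\in\mathcal R}\big\{\hat J_{r'}-J_{r'}(\omega^\circ;\hat{\mathcal M})\big\}+\tfrac12H\lambda\\
&\le6H\alpha\sqrt{bD}+\tfrac72H\lambda.
\end{aligned}
$$
Since $\alpha\le3\iota/N$ and $T\ge K/3$, we obtain
$$\Delta_{\mathcal R}(\hat\pi)\le\frac{SH^2}{N}\Big(18\,\iota\sqrt{\frac b{SH}}+672\,\iota^{3/2}\sqrt{\frac{NA}K}\Big).$$
Combining this with (8) gives the stated bound. The failure probabilities are $\delta/5$ for (3), $2\delta/5$ for Theorem 4.3, and $\delta/5$ for each of Parts 1 and 4, which sum to $\delta$. ∎
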